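# The Price of Variable Selection in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable selection is used in offline reinforcement learning in the hope of learning as fast as if the relevant state variables were known. We determine when this is possible. Suppose that the optimal Q-function is $p$-smooth and depends on $s$ unknown variables out of $d$, and that the minimal sufficient state of Ma et al. (2023) has at most $k$ variables. The dynamics are otherwise arbitrary. For $n$ independent transitions and any discount factor $\gamma>1/2$, the minimax regret is $n^{-p/(2p+D)}$ up to logarithmic factors. If the low-order marginal densities of the data are known to relative error $(1-\gamma)/16$, then $D=\min(k,2s)$. If the error may exceed $(1-\gamma)/\gamma$, then $D=\min(d,2s)$. Thus, when $k=s\le d/2$, a sufficient state and an approximate Model-X assumption together give the oracle exponent, and removing either one doubles the effective dimension. The upper bound comes from a new procedure that needs no signal strength condition. We obtain the same exponents for a single stationary trajectory with a polylogarithmic effective horizon.

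*Keywords:* Reinforcement learning, Variable selection, Minimal sufficient state, Model-X assumption, Minimax regret

## 1 Introduction

Offline reinforcement learning (RL) is often applied to records in which many variables are measured and few matter. The same situation is well understood in regression. A $p$-smooth function of $s$ unknown variables can be estimated at the $s$-dimensional rate $n^{-p/(2p+s)}$, and the search for the variables adds only a term of order $\sqrt{s\log d/n}$ (Yang and Tokdar, 2015). One would like a similar guarantee for policy learning.

RL offers two notions of relevance. The *model-free* notion keeps the variables that appear in the optimal Q-function. The *model-based* notion of Ma et al. (2023), the minimal sufficient state, keeps the smallest set of variables that determines the mean reward and its own transition law. Their SEEK algorithm estimates this set with Model-X knockoffs, and so relies on a working model for the distribution of the states. They motivate it by the dependence of learning rates on dimension, but their guarantees concern selection errors, and their power results require minimal signal strength. This leaves open how well a policy can be learned when the variables are unknown. It also leaves open whether the larger model-based target, or the working model, is needed for that purpose.

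Table 1 answers both questions.

**Table 1.** The effective dimension $D$ in the minimax regret $n^{-p/(2p+D)}$, up to powers of $\log(dn)$, for $\gamma>1/2$. Here $\eta$ is the relative error of the working densities.

| Variables known | Unknown, $\eta\le(1-\gamma)/16$ | Unknown, $(1-\gamma)/\gamma<\eta<1$ |
|:-:|:-:|:-:|
| $s$ | $\min(k,2s)$ | $\min(d,2s)$ |

The paper makes four contributions:

- (i) We construct a procedure that learns at the rate of the minimal sufficient state, with no assumption on signal strength, on the smoothness of the transitions, or on the dynamics of the null variables.
- (ii) We prove that $\min(k,2s)$ cannot be improved. Sparsity of the Q-function alone therefore doubles the dimension.
- (iii) We locate, within a constant factor, the Model-X accuracy at which the benefit of a sufficient state disappears.
- (iv) We extend these conclusions to a single stationary, rapidly mixing trajectory.

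### 1.1 Related Work

The closest guarantees for sparse offline RL use linear or additive structure. Hao et al. (2021) treat sparse linear Markov decision processes (MDPs), Zhou (2024) uses thresholding in a linear model with exogenous variables, and Zhao et al. (2026) evaluate policies with sparse additive Q-functions. Efroni et al. (2022) obtain logarithmic dependence on $d$ in online tabular problems whose null variables are exogenous. Chen and Qi (2022) derive nonparametric minimax rates without variable selection, assuming bounded transition densities. The oracle inequalities of Lee et al. (2022) concern nested classes, whereas subsets of variables are not nested.

Our estimators build on the stability of local averaging in dynamic programming (Gordon, 1995) and on estimation by pairwise tests (Birgé, 2006). The nearest method is the tournament of Xie and Jiang (2021), which compares two Q-functions on a common refinement of their partitions. That idea gives our upper bound with dimension $2s$. The new step is a comparison that uses sufficiency to avoid the common refinement.

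Our lower bounds use error amplification, as do Wang et al. (2021). They also hide information in a random fine partition, a device related to arguments of Robins and Ritov (1997), Shah and Peters (2020), Foster et al. (2022) and Jia et al. (2024). The last paper passes from transitions to trajectories by lengthening the horizon, as we do. Here the constructions must respect sparsity, smoothness, exact sufficiency and an almost uniform design. Finally, Barber et al. (2020) study the effect of Model-X errors on false discoveries, whereas we study their effect on the attainable regret.

### 1.2 Organization of the Paper

Section 2 fixes notation. Section 3 compares the two notions of relevance, and Section 4 describes the procedure. Section 5 states the results. All proofs are in the Supplementary Materials.

## 2 Preliminaries: Regret, Smoothness and Local Bellman Errors

Consider an MDP with state space $[0,1]^d$, a finite action set $\mathcal A$, rewards in $[-1,1]$ with mean $r(x,a)$, and discount factor $\gamma$. Write $H=1/(1-\gamma)$ for the effective horizon. For a function $g(x,a)$ and a transition $(S,A,R,S')$, let
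$$V_g(x)=\max_a g(x,a),\qquad \rho_g=g(S,A)-R-\gamma V_g(S').$$
The optimal Q-function $Q^*$ is the unique bounded $g$ with $\mathbb E(\rho_g\mid S=x,A=a)=0$ for all $(x,a)$. Put $V^*=V_{Q^*}$. The regret of a policy $\pi$ with value function $V^\pi$ is
$$\operatorname{Reg}(\pi)=\sup_x\{V^*(x)-V^\pi(x)\}.$$
A policy that is greedy for $g$ has regret at most $2H\|g-Q^*\|_\infty$ (Singh and Yee, 1994).

Until Section 5.3, the data are $n$ independent, identically distributed transitions, split into halves $\mathcal D_1$ and $\mathcal D_2$. We call the law of $(S,A)$ the *design*.

Fix $p,L>0$. For $B\subseteq[d]$, let $\mathcal H_B$ contain the functions $g$ that depend on $x$ only through $x_B$ and for which each $g(\cdot,a)$ has Hölder norm at most $L$. That is, all derivatives of orders $0,\dots,\lceil p\rceil-1$ are bounded by $L$, and those of highest order are Hölder with exponent $p-\lceil p\rceil+1$ and constant $L$. These classes are compact in the supremum norm.

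For a target dimension $D$, set
$$h=\Big\lceil\{n/\log(dn)\}^{1/(2p+D)}\Big\rceil^{-1},\qquad \delta_n(D)=\{\log(dn)/n\}^{p/(2p+D)}.\tag{1}$$
Divide $[0,1]$ into intervals of length $h$. For $F\subseteq[d]$, an *$F$-cell* is obtained by confining each coordinate in $F$ to one interval and leaving the others free. For each $F$-cell and action, average $\rho_g$ over the corresponding transitions in $\mathcal D_1$. Let $\lambda_F(g)$ be the largest absolute value of these averages, omitting empty groups.

## 3 Minimal Sufficient State and Two Approaches to Selection

We use the definition of Ma et al. (2023), imposed at every state.

**Definition 1 (Sufficient state).** A set $G\subseteq[d]$ is *sufficient* if both $r(x,a)$ and the law of $S'_G$ given $(S,A)=(x,a)$ depend on $x$ only through $x_G$. A *minimal sufficient state* is a sufficient set of least cardinality.

If $G$ is sufficient, the Bellman operator preserves the functions of $(x_G,a)$, so $Q^*$ is such a function. The variables outside $G$ may respond arbitrarily to the action and to the whole state.

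**Model-free approach.** Take $D=\min(d,2s)$ in (1) and let
$$\widehat Q_{\rm MF}\in\operatorname*{argmin}_{g\in\bigcup_{|B|\le s}\mathcal H_B}\ \max_{|F|\le D}\lambda_F(g).\tag{2}$$
Cells of dimension $2s$ are used because the difference of two candidates can involve $2s$ variables. For intuition, suppose that this difference is a sum of two bumps of height $u$ and width $h$, in disjoint sets of variables. It reaches $2u$, but exceeds $u$ only on a set of volume about $h^{2s}$. When $2\gamma>1$, the dynamics can account for the difference everywhere else by steering toward that small set. Only observations in the small set then separate the candidates.

**Proposed model-based approach.** Such steering requires one set of variables to react to the other, which sufficiency forbids. We therefore check two claims for each candidate: that it solves the Bellman equation, and that its variables evolve autonomously. The second claim has to be checked only on a particular function built from the two candidates.

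## 4 CREST: Cross-Examination of States

The procedure is meant for $k<2s$; otherwise we use (2). It takes $D=k$ in (1) and uses working densities $q_U^0$ for the pairs $(S_U,A)$.

**Step 1: Candidate fitting.** For each $B$ with $|B|\le k$, let $g_B$ minimize $\lambda_B$ over $\mathcal H_B$. Write $V_B=V_{g_B}$ and $\rho_B=\rho_{g_B}$.

**Step 2: Cross-examination.** For each pair of distinct sets, let $e=\|g_B-g_{B'}\|_\infty$. Name the sets so that $g_B-g_{B'}=e$ at some point $(x^\circ,a^\circ)$. Put $I=B\cap B'$ and $U=B\cup B'$. For $F\in\{B,B',I\}$, define
$$\widehat{\mathbb E}_F[Y]=\frac1{|\mathcal D_2|}\sum_{\mathcal D_2}\frac{\mathbb I\{A=a^\circ,\ S\text{ lies in the }F\text{-cell of }x^\circ\}}{h^{|F|}\,q^0_U(S_U,a^\circ)}\,Y.$$
Let $V^+$ be the maximum of $V_B$ over the coordinates in $B\setminus B'$, and put $\varphi=V_B-V^+$. Compute
$$T=(\widehat{\mathbb E}_B+\widehat{\mathbb E}_{B'}-\widehat{\mathbb E}_I)[\rho_B]+\gamma(\widehat{\mathbb E}_{B'}-\widehat{\mathbb E}_I)[\varphi(S')].\tag{3}$$
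The set $B$ loses if $T>(1-\gamma)e/2$. Otherwise $B'$ loses.

**Step 3: Selection.** Score each set by the largest $e$ among the comparisons it loses, with score zero if it loses none. Return $\widehat Q=g_{\widehat B}$ for a set $\widehat B$ of least score, together with its greedy policy.

The first term in (3) checks the Bellman equation and the second checks sufficiency. Neither uses a cell of dimension greater than $k$.

## 5 Theoretical Results

### 5.1 Upper Bounds

Throughout, $1\le s\le k\le d$. We regard $s$ as fixed, while $d$ may grow with $n$.

**Condition 1 (Sparsity and smoothness).** $Q^*\in\mathcal H_B$ for some $B$ with $|B|\le s$.

**Condition 2 (Sufficient state).** Some sufficient set $G$ has $|G|\le k$.

**Condition 3 (Approximate Model-X).** For each $U$ with $|U|\le4s$, the pair $(S_U,A)$ has a density $q_U$. Known functions $q_U^0\ge1/\kappa$ satisfy $|q_U/q_U^0-1|\le\eta<1$.

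Condition 2 is vacuous when $k=d$. Condition 3 restricts only low-order marginals, and $\eta$ need not tend to zero.

**Theorem 1 (Upper bounds).** *Suppose Conditions 1–3 hold. Each statement below holds with probability at least $1-1/n$, with $C$ depending only on $p,s,L,|\mathcal A|$ and $\kappa/(1-\eta)$.*

*(a) If $k<2s$ and $\eta\le(1-\gamma)/16$, CREST satisfies*
$$\|\widehat Q-Q^*\|_\infty\le CH^{p+2}\delta_n(k).$$
*More generally, if Step 1 is replaced by any method that computes candidates $g_B\in\mathcal H_B$ from $\mathcal D_1$, then*
$$\|\widehat Q-Q^*\|_\infty\le CH\{\|g_G-Q^*\|_\infty+H^p\delta_n(k)\}.\tag{4}$$

*(b) For every $\eta<1$,*
$$\|\widehat Q_{\rm MF}-Q^*\|_\infty\le CH^{p+1}\delta_n(\min(d,2s)).$$

For $\eta\le(1-\gamma)/16$, the two parts give expected regret at most $CH^{p+3}\delta_n(\min(k,2s))$. The selected set need not equal $G$, which is why weak signals cause no difficulty. Model-X error also causes no error floor, because the resulting bias in (3) is proportional to the distance between the candidates.

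**Remark 1.** Suppose the densities $q_U$ are unknown, but are uniformly bounded below and share a known modulus of continuity. Choose a fixed bin width for which each varies by a factor of at most $1+\eta/3$ within bins. By Chernoff's bound, histograms from a held-out fraction of the data satisfy Condition 3 except with probability $O(d^{4s}e^{-cn})$. For such designs, the working model can be learned from the data.

### 5.2 Lower Bounds and the Model-X Threshold

Take two actions and the uniform working model $q_U^0\equiv1/2$. Define
$$\mathcal R_n(s,k,\eta)=\inf_{\widehat\pi}\ \sup\ \mathbb E\operatorname{Reg}(\widehat\pi),$$
where the supremum is over MDPs and designs satisfying Conditions 1–3. In the next two theorems, $n$ exceeds a constant, and $c>0$ does not depend on $n$, $d$ or $k$.

**Theorem 2 (The price of selection).** *For every $\gamma\in(1/2,1)$ and $\eta\in[0,1)$,*
$$\mathcal R_n(s,k,\eta)\ge c\,n^{-p/\{2p+\min(k,2s)\}}.$$
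*The bound holds even if the design is exactly uniform and the transition kernel is known.*

Up to a total of $2s$, each variable in the minimal sufficient state thus costs a full dimension, even if it does not appear in $Q^*$. When $k=d=2s$, knowing that $Q^*$ ignores half of the variables does not improve the exponent at all.

**Theorem 3 (Necessity of Model-X).** *For every $\gamma\in(1/2,1)$ and $(1-\gamma)/\gamma<\eta<1$,*
$$\mathcal R_n(s,k,\eta)\ge c\,n^{-p/\{2p+\min(d,2s)\}}.$$
*The bound holds even if $k=s$ and any fixed finite number of additional reward-free transitions is supplied.*

For $\gamma=0.99$, an irregular error of $1.1\%$ in the working density can therefore remove the entire benefit of a sufficient state. An external unlabeled dataset, as used by SEEK, cannot restore it without some regularity of the design.

Theorems 1–3 prove the last two columns of Table 1. The first column is the benchmark. It follows from Lemma 2 with $D=s$ and the one-block example in Section A.2.

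**Remark 2 (Recovering variables).** Define the effect of a variable on $g$ as the largest change in $g$ obtainable by altering that variable alone. Let $\varepsilon$ be the relevant error bound in Theorem 1, and select the variables whose estimated effect exceeds $2\varepsilon$. With probability at least $1-1/n$, this selects no variable absent from $Q^*$ and selects every variable with true effect above $4\varepsilon$. Conversely, when $D>s$, the lower-bound alternatives have disjoint active sets, effects of order $n^{-p/(2p+D)}$, and data laws within total variation $1/4$. No rule can name even one active variable with probability $2/3$ under both.

### 5.3 A Single Trajectory

Ma et al. (2023) assume that the process $(S_t,A_t,R_t)$ is stationary and exponentially $\beta$-mixing. We now observe $n$ consecutive transitions of such a process. Condition 3 refers to its stationary law.

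**Theorem 4 (Dependent data).**

*(a) Keep every $K$th transition, where $K=\lceil C_1\log n\rceil$ and $C_1$ depends on the mixing bound. Theorem 1 then holds with sample size $n'=\lfloor n/K\rfloor$ and probability at least $1-2/n'$.*

*(b) There are constants $C_0,c>0$, depending only on $p,s,L$, with the following property. Let $C_0\log^2n\le H\le n$. There is a working model with uniform states and four actions, whose probabilities depend only on $s$, for which the minimax regret is at least*
$$cH^{-2}n^{-p/(2p+D)}.$$
*One may take $D=\min(k,2s)$ for every $\eta\ge0$, and $D=\min(d,2s)$ when $\eta\ge C_0(1-\gamma)\log^2n$. The bound holds among processes with mixing coefficients $\beta(j)\le2^{1-j}$.*

When $H$ is also bounded by a power of $\log n$, the two parts match up to logarithmic factors. No guarantee that is polynomial in the horizon can therefore improve these exponents.

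**Remark 3 (Scope).** We do not claim the trajectory lower bound for fixed $\gamma$, nor that the powers of $H$ and $\log n$ are optimal. The lower bounds use transitions that can concentrate on small sets, so they do not cover models with uniformly bounded transition densities. CREST makes $O(d^{2k})$ comparisons, and we do not address computational efficiency.

# Supplementary Materials

Section A.1 proves the upper bounds. Section A.2 collects the tools for the lower bounds, and Sections A.3–A.5 prove Theorems 2–4. Constants may change from line to line.

## A Proofs

### A.1 Proof of Theorem 1

All estimation errors are at most $2L$. We may therefore assume that $h$ in (1) is below a small constant. Then $h^p\le\delta_n(D)$ and
$$nh^D\ge c\,h^{-2p}\log(dn).\tag{5}$$

**Lemma 1.** *Let $\Delta$ be a function of at most $4s$ variables with Hölder norm at most $2L$ and $\|\Delta\|_\infty\le e$. Its oscillation $\omega$ on any cube of side $h$ satisfies*
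$$\omega\le(1-\gamma)e/16+CH^ph^p.$$

*Proof.* We show that $\omega\le C\{\xi e+(h/\xi)^p\}$ for every $\xi\in(0,1]$. The lemma follows by taking $\xi$ to be a small multiple of $1-\gamma$.

If $h/\xi>1$, use $\omega\le4L$. Otherwise, enclose the cube in a cube of side $h/\xi$ inside the domain. There, $\Delta$ is within $C(h/\xi)^p$ of a Taylor polynomial of degree $\lceil p\rceil-1$, which is consequently bounded by $e+C(h/\xi)^p$. By rescaling and equivalence of norms on polynomials of fixed degree, the gradient of this polynomial is at most $C\xi/h$ times that bound. Multiplying by the diameter of the small cube and adding the Taylor remainders proves the claim. ∎

**Lemma 2.** *Let $D\le2s$. With probability at least $1-1/(2n)$, the following hold for all $|F|\le D$. First, $\lambda_F(Q^*)\le Ch^p$. Second, if $Q^*\in\mathcal H_F$, then every $g\in\mathcal H_F$ satisfies*
$$\|g-Q^*\|_\infty\le CH\{\lambda_F(g)+H^ph^p\}.$$

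*Proof.* There are at most $(d+1)^Dh^{-D}|\mathcal A|$ cell–action pairs, each of probability at least $(1-\eta)h^D/\kappa$. By (5) and Chernoff's bound, all contain at least $cnh^D$ observations with probability at least $1-1/(4n)$. Given the states and actions, the residuals $\rho_{Q^*}$ are independent, centered and bounded by $1+2L$. Hoeffding's inequality and a union bound prove the first assertion.

Put $\Delta=g-Q^*$ and $e=\|\Delta\|_\infty$. Average the identity
$$\Delta(S,A)=\rho_g-\rho_{Q^*}+\gamma(V_g-V^*)(S')$$
over a cell–action pair containing a maximizer of $|\Delta|$. Since $\|V_g-V^*\|_\infty\le e$, this gives
$$e-\omega\le\lambda_F(g)+Ch^p+\gamma e.$$
Apply Lemma 1 and rearrange. ∎

**Part (b).** The function $Q^*$ is feasible in (2), so $\lambda_F(\widehat Q_{\rm MF})\le Ch^p$ for all $|F|\le D$. Apply Lemma 2 with $F$ equal to the union of the two active sets.

**Part (a).** Since $Q^*\in\mathcal H_G$, Lemma 2 shows that Step 1 gives
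$$\varepsilon_0:=\|g_G-Q^*\|_\infty\le CH^{p+1}h^p.$$
It remains to prove (4) with conditional probability at least $1-1/(2n)$ given $\mathcal D_1$.

*Sampling error.* The summands in (3) have absolute value and second moment at most $Ch^{-k}$. There are at most $(d+1)^{2k}$ comparisons. By Bernstein's inequality and (5), with the required probability all of them satisfy
$$|T-\mathbb ET|\le Ch^p.\tag{6}$$

*Ideal averages.* Fix a comparison. Let $\mathbb E_F$ be the population version of $\widehat{\mathbb E}_F$, with $q_U$ in place of $q_U^0$. It is an expectation under a probability law in which $A=a^\circ$, the vector $S_U$ is uniform subject to lying in the $F$-cell, and $(R,S')$ follows the MDP given $(S,A)$. Condition 3 gives
$$\big|\mathbb E\widehat{\mathbb E}_F[Y]-\mathbb E_F[Y]\big|\le\eta\|Y\|_\infty.\tag{7}$$
The product form of the uniform law implies that
$$S_B\text{ has the same law under }\mathbb E_{B'}\text{ and }\mathbb E_I,\qquad S_{B'}\text{ has the same law under }\mathbb E_B\text{ and }\mathbb E_I.\tag{8}$$
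Also $|\mathbb E(\rho_G\mid S,A)|\le2\varepsilon_0$, and each weight has mean at most $2$. Hence
$$\big|\mathbb E(\widehat{\mathbb E}_B+\widehat{\mathbb E}_{B'}-\widehat{\mathbb E}_I)[\rho_G]\big|\le12\varepsilon_0.\tag{9}$$

Put $\psi=V^+-V_{B'}$. We have $\|V_B-V_{B'}\|_\infty\le e$, and $V_{B'}$ does not involve the coordinates in $B\setminus B'$. Therefore
$$V_B-V_{B'}=\varphi+\psi,\qquad-2e\le\varphi\le0,\qquad|\psi|\le e.$$
Moreover, $\varphi$ depends only on $x_B$ and $\psi$ only on $x_{B'}$.

*Case $G=B$.* Sufficiency and (8) give $(\mathbb E_{B'}-\mathbb E_I)[\varphi(S')]=0$. By (7) and (9),
$$\mathbb ET\le12\varepsilon_0+4\eta e\le12\varepsilon_0+\tfrac14(1-\gamma)e.\tag{10}$$

*Case $G=B'$.* Put $\Delta=g_B-g_{B'}$. Substituting $\rho_B=\rho_{B'}+\Delta(S,A)-\gamma(\varphi+\psi)(S')$ into (3) yields
$$T=(\widehat{\mathbb E}_B+\widehat{\mathbb E}_{B'}-\widehat{\mathbb E}_I)[\rho_G+\Delta(S,A)-\gamma\psi(S')]-\gamma\widehat{\mathbb E}_B[\varphi(S')].$$
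The final term, including its minus sign, is nonnegative. By (8),
$$(\mathbb E_B+\mathbb E_{B'}-\mathbb E_I)[\Delta(S,A)]=\mathbb E_B[g_B(S,A)]-\mathbb E_{B'}[g_{B'}(S,A)].$$
This is the uniform average of $\Delta(\cdot,a^\circ)$ over the $U$-cell of $x^\circ$, so it is at least $e-\omega$. Sufficiency and (8) also give
$$(\mathbb E_B+\mathbb E_{B'}-\mathbb E_I)[\psi(S')]=\mathbb E_{B'}[\psi(S')]\le e.$$
Using (7), (9) and Lemma 1, we obtain
$$\mathbb ET\ge(1-\gamma)e-\omega-6\eta e-12\varepsilon_0\ge\tfrac9{16}(1-\gamma)e-12\varepsilon_0-CH^ph^p.\tag{11}$$

*Conclusion.* By (6), (10) and (11), $G$ can lose a comparison only if
$$e\le e_0:=CH(\varepsilon_0+H^ph^p).$$
The scores of $G$ and $\widehat B$ are therefore at most $e_0$. If these sets differ, one loses to the other, so $\|g_{\widehat B}-g_G\|_\infty\le e_0$. The triangle inequality proves (4). ∎

### A.2 Tools for the Lower Bounds

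**Lemma 3.** *Let $\mathbb P_1,\mathbb P_2$ be mixtures of the data laws in two families of models, with total variation distance at most $1/4$. Suppose there are a state $x^*$ and distinct actions $a_1,a_2$ such that, throughout family $i$,*
$$V^*(x^*)-Q^*(x^*,a)\ge\varepsilon\quad\text{for all }a\ne a_i.$$
*Then every learner has expected regret at least $3\varepsilon/8$ in some model.*

*Proof.* In family $i$, the regret is at least $\varepsilon\{1-\widehat\pi(a_i\mid x^*)\}$. Also $\mathbb E_1\widehat\pi(a_1\mid x^*)+\mathbb E_2\widehat\pi(a_2\mid x^*)\le5/4$. Add the two risks. ∎

Two random signs with means $\mu,\mu'\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $2(\mu-\mu')^2$. We combine this fact with Pinsker's inequality.

**Encoding a label.** Fix a finite grid of cubes and a finite set $\mathcal L$. Split each cube into $m|\mathcal L|$ pieces of equal volume. Independently in each cube, assign labels uniformly at random, subject to each label receiving $m$ pieces. Write $\ell(v)$ for the label at a point $v$. To *encode* a cube and a label, draw a uniform point from the part of that cube carrying that label.

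**Lemma 4.** *Encode any $n'$ cube–label pairs, independently given the labeling. After averaging over the labeling, the resulting points are within total variation $(n')^2/m$ of independent uniform points in their cubes.*

*Proof.* Given the earlier draws, the next point falls in a previously visited piece with probability at most $n'/m$. Otherwise, by symmetry, it is uniform over the unvisited pieces of its cube. Both statements also hold for a uniform draw. Couple the two sequences one point at a time. ∎

**Common notation.** From now on, $D$ is the dimension in the claimed lower bound and $h=n^{-1/(2p+D)}$. Let $y$ consist of the first $s$ coordinates and $z$ of the next $D-s\le s$. The remaining coordinates are refreshed uniformly and independently at each step. A generic block is denoted by $v$ and its dimension by $d_v$. In each dimension, fix a smooth function $0\le b\le1$ that equals $1$ for $\|v\|_\infty\le3/4$ and $0$ for $\|v\|_\infty\ge7/8$.

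**The one-block case $D=s$.** Let all states be independent and uniform. In model $i$, let the reward be a sign with mean
$$r_i(x,a)=u\,b(y/h)\,\mathbb I(a=a_i),\qquad u=ch^p/H.$$
The block $y$ is sufficient, and $Q^*$ equals $r_i$ plus a constant in $[0,Hu]$. Conditions 1 and 2 thus hold for small $c$. The divergence between the data laws is at most $Cnh^su^2\le Cc^2$. Lemma 3 applies at $x^*=0$ with $\varepsilon=u$. This proves all the lower bounds when $D=s$, under either sampling scheme. We now assume $D>s$.

### A.3 Proof of Theorem 2

Let $D=\min(k,2s)$ and $\mathcal A=\{-1,1\}$, with the uniform design. On each block, put
$$f(v)=b(v/h)-b((\mathbf 1-v)/h).$$
For $h\le1/2$, we have $|f|\le1$, $f(\mathbf 0)=1$ and $f(\mathbf 1)=-1$. Let $\bar f$ be constant on each cube of a fine grid, equal to $f$ at its center. Choose the mesh below $h$ and small enough that $\|f-\bar f\|_\infty\le1/n$. The set
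$$\mathcal E=\{\bar f(y)\ne0,\ \bar f(z)\ne0\}$$
has volume at most $Ch^D$.

Choose $\theta>0$ with $\tau_0:=(1-\gamma+\theta)/\gamma<1$, which is possible because $\gamma>1/2$. Set $\tau(x,a)=0$ on $\mathcal E$, and elsewhere set
$$\tau(x,a)=\frac{(1-\gamma)\{\bar f(y)+\bar f(z)\}+a\theta}{\gamma\{2-|\bar f(y)|-|\bar f(z)|\}}.$$
Outside $\mathcal E$, one of the two values of $\bar f$ is zero. Hence $|\tau|\le\tau_0$. For $|t|\le1$, define
$$\mu_v(t)=\bar f(v)+(1-|\bar f(v)|)t\in[-1,1].$$

Both models use the following transition. Draw independent signs $\sigma_y,\sigma_z$ with means $\mu_y(\tau),\mu_z(\tau)$. Send a block to $\mathbf 0$ if its sign is positive and to $\mathbf 1$ otherwise. The next value of $f$ on each block is then its sign. By the choice of $\tau$,
$$\gamma\{\mu_y(\tau)+\mu_z(\tau)\}=\bar f(y)+\bar f(z)+a\theta\quad\text{outside }\mathcal E.\tag{12}$$

With $u=ch^p$, put
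$$Q_1=uf(y)-u\theta\,\mathbb I(a=-1),\qquad Q_2=-uf(z)-u\theta\,\mathbb I(a=1).$$
In model $i$, the reward is a sign, conditionally independent of the next state, with mean
$$r_1=Q_1-\gamma u\mu_y(\tau),\qquad r_2=Q_2+\gamma u\mu_z(\tau).$$
These means have absolute value at most $3u$. Each $Q_i$ solves the Bellman optimality equation of model $i$, and its Hölder norm is at most $Cuh^{-p}\le L$ for small $c$. The set $(y,z)$ is sufficient and has $D\le k$ variables. Thus Conditions 1–3 hold.

By (12), $|r_1-r_2|\le2u/n$ outside $\mathcal E$. The divergence between the data laws is therefore at most
$$Cn\{h^Du^2+u^2/n^2\}\le Cc^2.$$
For small $c$, their total variation distance is at most $1/8$. Lemma 3 applies at every state with $\varepsilon=u\theta$. The models share their design and transition kernel, so revealing these does not help. ∎

### A.4 Proof of Theorem 3

Use the construction of Section A.3 with $D=\min(d,2s)$. Since $\eta>(1-\gamma)/\gamma$, we can choose $\theta>0$ and $\alpha<1$ such that $\tau_0\le\alpha\eta$. We replace model 1 by a family of models in which $y$ alone is sufficient.

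Label the grid cubes of $y$ as in Section A.2, with $\mathcal L=\{-1,1\}$. Given the labeling, use the design density
$$q(x,a)=\tfrac12\{1+\ell(y)\tau(x,a)/\alpha\}.\tag{13}$$
It integrates to one because $\tau$ is constant on grid cubes and the labels are balanced. It satisfies Condition 3.

For $|t|\le\alpha$, let $r_1(t)=Q_1-\gamma u\mu_y(t)$. Given $(x,a)$, define a law on the three signs $(\sigma_y,\sigma_z,R)$ by
$$K_t=\tfrac18\{1+\sigma_z\mu_z(\tau)\}\Big[1+\sigma_y\mu_y(t)+R\,r_1(t)\{1+\sigma_y\mu_y(\tau)\}\Big].\tag{14}$$
Its masses sum to one. Since $1-|\bar f|\le1+\sigma_y\bar f$, we have
$$1+\sigma_y\mu_y(t)\ge(1-\alpha)\{1+\sigma_y\bar f(y)\},\qquad1+\sigma_y\mu_y(\tau)\le2\{1+\sigma_y\bar f(y)\}.$$
The masses are thus nonnegative once $6u\le1-\alpha$. Under $K_t$, the means of $\sigma_y$ and $R$ are $\mu_y(t)$ and $r_1(t)$.

Let the new MDP use $K_{\alpha\ell(y)}$. The transition law of $y$ and the mean reward now depend only on $(y,a)$. Hence $y$ is sufficient. The function $Q_1$ still solves the Bellman equation, so Conditions 1–3 hold for every labeling.

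The design (13) can be sampled in three stages. Draw the cube of $y$, the other coordinates and the action uniformly. Draw a label with mean $\tau/\alpha$. Then encode that label in the cube. By Lemma 4, replacing the encodings by uniform points changes the averaged data law by at most $n^2/m$. After this replacement, the label has conditional mean $\tau/\alpha$ given $(x,a)$. Since $K_t$ is affine in $t$, averaging over the label gives $K_\tau$, which is exactly the outcome law of the original model 1.

Treat model 2 in the same way, exchanging the blocks and using $r_2(t)=Q_2+\gamma u\mu_z(t)$. For large $m$, the two mixtures are within total variation $1/4$, and Lemma 3 applies with $\varepsilon=u\theta$.

Finally, reward-free transitions have the same law in the two original models. Adding finitely many of them only requires a larger $m$. ∎

### A.5 Proof of Theorem 4

#### A.5.1 Upper bound

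Berbee (1987, Lemma 2.1) couples random variables $X_1,\dots,X_{n'}$ to independent variables with the same marginals. The probability of any disagreement is at most $\sum_i\beta(X_i,(X_{i+1},\dots,X_{n'}))$. For the retained transitions, this is at most $n'\beta(K-1)\le1/n$ when $C_1$ is large. Apply Theorem 1 to the independent copies.

#### A.5.2 Lower bound with a uniform stationary law

We replace the jumps of Section A.3 by a random walk, so that the small set stays rare along a trajectory. Put
$$M=\lceil\log_2(1/h)\rceil,\qquad J=\lceil H\rceil,\qquad\theta=1/H,\qquad u=ch^p/H.$$
For large $C_0$, we have $M\ge2$ and $H\ge4$.

*Levels.* On each block, redefine
$$f(v)=\sum_{j=1}^M\{b(2^jv)-b(2^j(\mathbf 1-v))\}.$$
Its Hölder norm is at most $C2^{Mp}\le Ch^{-p}$. It equals $j$ on the plateau $P_j$, where
$$P_0=[7/16,9/16]^{d_v},\qquad P_j=2^{-j}[1/2,3/4]^{d_v},\qquad P_{-j}=\mathbf 1-P_j\quad(1\le j\le M).$$
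Define $\bar f$ as before, on a dyadic grid that refines the plateaus and gives $\|f-\bar f\|_\infty\le1/n$. The supports of the bumps are nested, so
$$\operatorname{vol}\{|\bar f|>j-1\}\le2\cdot2^{-jd_v}\qquad(1\le j\le M).\tag{15}$$
In particular, $\mathcal E=\{|\bar f(y)|>M-1,\ |\bar f(z)|>M-1\}$ has volume at most $4h^D$.

Let $N(v)$ be a nearest integer to $\bar f(v)$ in $[1-M,M-1]$. Let $o(v)$ be a nearest point to $\bar f(v)-N(v)$ in $\{2i/J-1:0\le i\le J\}$. A *move with tilt $\tau$* draws, independently for the two blocks, a sign $\sigma_v$ with mean
$$\mu_v=o(v)+(1-|o(v)|)\tau,$$
and sends the block to a uniform point of $P_{N(v)+\sigma_v}$.

Define
$$V_1=u\max\{f(y),\theta-M\},\qquad V_2=u\max\{-f(z),\theta-M\}.$$
Set $\tau=0$ on $\mathcal E$. Elsewhere, choose $\tau$ to solve
$$\gamma^2\,\mathbb E_{\rm move}[(V_1-V_2)(S')]/u=\bar f(y)+\bar f(z).\tag{16}$$
The left side is affine in $\tau$, and each block contributes a nonnegative slope. Outside $\mathcal E$, some block has $|o|\le3/4$, and its contribution to $(V_1-V_2)/u$ increases by at least $1$ between its two destinations. The slope is therefore at least $1/32$. At $\tau=0$, the two sides differ by at most $2M(1-\gamma^2)+4/H\le8M/H$. Thus a solution exists with
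$$|\tau|\le\tau_0:=256M/H\le1/2.$$
It depends on the state only through $\bar f(y)$ and $\bar f(z)$.

*Transitions.* There are four actions.

- Under "go", a move occurs with probability $\gamma$. Otherwise a *restart* occurs, and the next state is uniform on $P_0\times P_0$.
- Under each of the two actions $\pm$, the next state is uniform on $P_{\pm1}\times P_0$ with probability $\theta/\gamma$, and on $P_0\times P_0$ otherwise.
- Under action $0$, the next state has a fixed law $\nu$.

Start from a uniform state. By (15), the probability of moving to $P_j\times P_{j'}$ is at most a constant times its volume. The next-state laws $\nu_{\rm go},\nu_+,\nu_-$ of the first three actions therefore have densities bounded by some $C_2\ge1$ depending only on $s$.

Let the behavior policy choose each of these actions with probability $\pi_0=1/(6C_2)$, and set
$$\nu=\frac{\mathrm{Unif}-\pi_0(\nu_{\rm go}+\nu_++\nu_-)}{1-3\pi_0}.$$
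This is a probability law whose density is constant on grid cubes, and it makes the uniform law stationary. Action $0$ has probability at least $1/2$ and erases the past, which gives $\beta(j)\le2^{1-j}$.

*Rewards.* Put
$$Q_1(x,{\rm go})=uf(y),\qquad Q_2(x,{\rm go})=-uf(z),$$
$$Q_1(x,+)=Q_2(x,-)=u(\theta-M),\qquad Q_1(x,-)=Q_2(x,+)=-uM,$$
$$Q_i(x,0)=-3uM+\gamma\textstyle\int V_i\,d\nu\le-2uM.$$
Then $\max_aQ_i=V_i$. Define $r_i=Q_i-\gamma\mathbb E\{V_i(S')\mid x,a\}$, so that $Q^*=Q_i$ in model $i$.

For the actions $+,-,0$, the means $r_1$ and $r_2$ are equal constants, and we pay them deterministically. Under "go", pay zero after a move, and after a restart pay a sign with mean $Hr_i$. This is possible because $|Hr_i|\le2HuM\le1/2$ for small $c$. Condition 1 holds for small $c$, and $(y,z)$ is sufficient.

By (16), $|r_1-r_2|\le2u/n$ outside $\mathcal E$. Even if the restart indicators are revealed, the divergence between the trajectory laws is at most
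$$\frac{Cn}{H}\{h^D(HuM)^2+(Hu/n)^2\}\le Cc^2(M^2/H+1/n)\le Cc^2.$$
For small $c$, their total variation distance is at most $1/8$. On $P_{-M}\times P_M$, every action other than $+$ loses at least $u\theta$ in model 1. Every action other than $-$ does so in model 2. Lemma 3 gives the claimed bound for $D=\min(k,2s)$.

#### A.5.3 Lower bound with an inexact working model

Take the preceding models with $D=\min(d,2s)$. We make each block autonomous by storing its future moves in its label.

*Tapes.* The sign $\sigma_v$ can be generated from a symbol $\zeta\in\{1,\dots,J\}$, by setting $\sigma_v=1$ exactly when $\zeta\le J(1+o(v))/2$. To obtain mean $\mu_v$, give each symbol that produces the sign $\sigma$ the probability
$$\frac1J\,\frac{1+\sigma\mu_v}{1+\sigma o(v)}\in\Big[\frac{1-\tau_0}J,\frac{1+\tau_0}J\Big].\tag{17}$$
Let $w=\lceil2\log n\rceil$, and attach to each block a tape in $\mathcal L=\{1,\dots,J\}^w$.

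Call every transition other than a move a *regeneration*. At a regeneration, draw the new state as before. Then simulate $w$ consecutive moves of the original model from that state, and record the symbols of the two blocks on their tapes. At an actual move, each block follows its first symbol, deletes it, and appends an independent uniform symbol.

Given the action, the law of a block's next cube and tape depends only on its own current cube and tape. In model $i$, give the restart reward the mean
$$H\{Q_i(x,{\rm go})-\gamma^2V_i^{\rm next}\},\tag{18}$$
where $V_i^{\rm next}$ is the value of $V_i$ on the plateau prescribed by the tape of its block. This mean has absolute value at most $2HuM\le1/2$. Leave the other rewards unchanged.

*Encoding.* Now generate each block's position by encoding its cube and tape, using independent labelings for the two blocks. The tape becomes a function of the position, so every pair of labelings defines an MDP on $[0,1]^d$. The block $y$ is sufficient in model 1, and $z$ is sufficient in model 2.

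Since $V_i$ is constant on plateaus, the Bellman equations for "go", $+$ and $-$ still hold. Encoding may change the constant $Q_i(x,0)$, but it stays in $[-4uM,-2uM]$ and remains suboptimal. Condition 1 and the lower bounds on the action gaps are thus preserved. Action $0$ still erases the past, so the mixing bound is preserved too. Start each model from its stationary law.

*The stationary density.* Let the *age* be the number of moves since the last regeneration. Its law is the same as in the original model, and it is at least $w$ with probability at most $\pi_0^w\le n^{-3}$.

At each age below $w$, the cubes have their original law. Given the past, each of the $2w$ symbols on the tapes has a conditional law that is either uniform or of the form (17). The tapes therefore multiply the encoded density by a factor in
$$[(1-\tau_0)^{2w},(1+\tau_0)^{2w}].$$
At ages of at least $w$, the tapes are uniform and independent of the cubes, and the cubes are uniform on their plateaus. These ages contribute at most $Cn^{-3}2^{MD}\le Cn^{-2}$ to the density, in both the original and the encoded models.

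The original stationary density is $1$. For large $C_0$ we have $w\tau_0\le1$, so the encoded density differs from $1$ by at most
$$C(w\tau_0+n^{-2})\le C_0(1-\gamma)\log^2n.$$
Condition 3 follows.

*The observed trajectory.* The process of cubes and tapes does not depend on the labelings. By Lemma 4, after averaging over labelings we may replace the encodings by uniform points in their cubes, at a total variation cost that vanishes as $m\to\infty$.

Condition on the sequence of actions and restart indicators. Except with probability $(n+1)n^{-3}$, the age is below $w$ throughout the observed trajectory. On that event, every symbol used has its original conditional law. Moves pay zero and so reveal nothing about unread symbols. At a restart, averaging (18) over the next unread symbol gives the original reward mean $Hr_i$, and the tapes are then discarded. The observed states and rewards therefore have exactly their original conditional law.

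For large $m$, the two mixtures are consequently within total variation $1/4$. Lemma 3, with $\varepsilon=u\theta=cH^{-2}n^{-p/(2p+D)}$, completes the proof. ∎
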